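\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\begin{document}

\title{Sum-networks: A Short Proof that Capacity and Characteristic Can Be Prescribed Together}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sum-network, every terminal has to compute the sum of all source messages. Das and Rai proved that, given a positive rational number $k/n$ and a nonempty set of primes that is finite or co-finite, some sum-network of capacity $k/n$ has a linear solution of rate $k/n$ over exactly those finite fields whose characteristic lies in the set. Their proof uses two constructions, two codes, four upper bounds and a gluing argument. We give a self-contained proof with one construction, one code and one entropy inequality. The finite and co-finite cases differ only in the choice of a small system of linear equations. The upper bound also holds for non-linear codes.
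\end{abstract}

\section{Introduction}

Coding at the intermediate nodes allows a multicast network to meet its min-cut bound \cite{acly}, and linear codes are enough for this purpose \cite{lyc}. With more general demands, linear codes can fall short, and the rates that they reach can vary with the characteristic of the field \cite{dfz}.

This paper concerns sum-networks, in which each terminal asks for the sum of the source messages \cite{rama,raidey}. Two kinds of examples are known for them. The first kind prescribes the characteristic at rate one. Rai, Dey and Karandikar \cite{rdk} gave networks that are linearly solvable in exactly a given finite set of characteristics, and Rai and Dey \cite{feasible} did the same for co-finite sets. The second kind prescribes the capacity. Rai and Das \cite{raidas} realized every positive rational number as a capacity, and Tripathy and Ramamoorthy \cite{graphs} extended their construction from complete graphs to a large class of graphs. The latter authors also showed, using designs and other incidence structures, that the best rate can depend on the characteristic even for non-linear codes \cite{alphabets,incidence}.

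Das and Rai \cite{dasrai} proved that the capacity and a nonempty finite or co-finite set of characteristics can be prescribed at the same time; see \cite{unicast} for a multiple-unicast analogue. Theirs is the only proof known to us. They showed by an example that the two kinds of networks cannot be combined carelessly: the sources and terminals added to lower the capacity may remove the condition on the characteristic. They therefore built two networks, one for finite sets and one for co-finite sets, each interlocking $2n-1$ copies of a rate-one network. Each needs its own code, a bound on its capacity and a second bound for the excluded characteristics. A further step glues $k$ copies together.

We show that a single copy of the rate-one network is enough, provided that it is placed on an \emph{independent set} of the graph used to lower the capacity. Two adjacent bottlenecks then have exactly one source in common. This makes it possible to charge the message of that source to those two bottlenecks, whatever the rest of the network is. At rate $k/n$ the charges use up all the room except that of the rate-one network, so its condition on the characteristic survives. One inequality, (\ref{main}) below, expresses this and replaces all four upper bounds of \cite{dasrai}.

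Several ingredients are borrowed. The layout of the network, with a source and a terminal for each edge of a graph, a terminal that hears every bottleneck, and $k$ parallel edges, comes from \cite{raidas,graphs}. The recovery of a shared message from three partial sums is used in \cite{graphs,dasrai}. Our two families of blocks are the patterns of the rate-one networks of \cite{rdk} and \cite{feasible}, which also underlie \cite{dasrai}. What we add is the placement on an independent set and the charging argument. No result of these papers is assumed in the proofs.

Section~\ref{prelim} fixes the definitions. Section~\ref{finite} gives the construction, the code and the upper bound, and deduces the theorem for finite sets of primes. Section~\ref{cofinite} deduces it for co-finite sets. Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

A \emph{sum-network} is a finite directed acyclic graph, with parallel edges allowed, in which some nodes without incoming edges are sources and some nodes without outgoing edges are terminals. The alphabet $G$ is a finite abelian group with at least two elements, for instance a finite field $\mathbb{F}$.

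In an \emph{$(r,l)$ fractional network code}, the sources generate independent messages, each uniform on $G^r$, and every edge carries an element of $G^l$. An edge leaving a source carries a function of the message of that source. An edge leaving any other node carries a function of what enters that node. The code is a \emph{solution}, of \emph{rate} $r/l$, if each terminal can always compute the sum of all the messages from its incoming edges. It is \emph{linear} if $G=\mathbb{F}$ and all the encoding and decoding functions are $\mathbb{F}$-linear. As in \cite{dasrai}, the \emph{capacity} is the supremum of the rates of all solutions; neither linearity nor a particular alphabet is imposed.

Entropies are taken to the base $|G|$. A message thus has entropy $r$, and the content of an edge has entropy at most $l$. If $U=(U_1,\ldots,U_c)$ has independent components, then for any random variable $W$,
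\begin{equation}\label{super}
I(U;W)=\sum_{j}H(U_j)-H(U|W)\geq\sum_{j}I(U_j;W),
\end{equation}
because $H(U|W)\leq\sum_j H(U_j|W)$.

\section{A Sum-network of capacity $k/n$ that reaches its capacity exactly in a given nonempty finite set of characteristics}\label{finite}

We describe the network in a form that also serves the next section. Fix positive integers $k$, $n$ and $q$. Put $m=(q+1)n$ and
\begin{align*}
V&=\mathbb{Z}/m\mathbb{Z},\qquad C=\{0,n,2n,\ldots,qn\}\subseteq V,\\
\mathcal{E}&=\bigl\{\{i,i+j\} : i\in V,\ 1\leq j\leq n-1\bigr\}.
\end{align*}
We call the members of $\mathcal{E}$ \emph{pairs}. Since $m>2(n-1)$, the $m(n-1)$ listed pairs are distinct. No pair is contained in $C$, because the elements of $C$ differ by multiples of $n$.

Let $\mathcal{B}$ be a family of nonempty subsets of $V$, called \emph{blocks}, such that
\begin{center}
\emph{the blocks cover $V$, and no block contains a pair.}
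\end{center}
The sum-network $\mathcal{N}(\mathcal{B})$ has a source $s_A$, with message $X_A$, for each $A\in\mathcal{B}\cup\mathcal{E}$. It has a terminal $t_D$ for each $D\subseteq V$ that is a singleton, a pair, or $V$ itself. Its intermediate nodes are $u_i$ and $v_i$ for $i\in V$. A \emph{link} is a bundle of $k$ parallel edges, and the links are:
\begin{enumerate}
\item the bottleneck $e_i=(u_i,v_i)$, for $i\in V$;
\item $(s_A,u_i)$, for $i\in A$;
\item $(v_i,t_D)$, for $i\in D$;
\item the direct link $(s_A,t_D)$, for $A\cap D=\emptyset$.
\end{enumerate}

Write
\[
L_D=\sum_{A:\,A\cap D\neq\emptyset}X_A,\qquad L_i=L_{\{i\}},
\]
where $A$ runs over $\mathcal{B}\cup\mathcal{E}$. Thus $L_V$ is the sum of all the messages, and $L_D$ is the part of it that $t_D$ does not get on direct links. For a pair $E=\{i,j\}$, the only source feeding both $u_i$ and $u_j$ is $s_E$. Hence
\begin{equation}\label{pair}
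L_E=L_i+L_j-X_E.
\end{equation}

The field enters only through the following system in unknowns $\lambda_i$, $i\in V$:
\begin{equation}\label{system}
\sum_{i\in B}\lambda_i=1\qquad\text{for every }B\in\mathcal{B}.
\end{equation}
Its meaning is given by the identity
\begin{equation}\label{span}
L_V-\sum_{i\in V}\lambda_iL_i=\sum_{A}\Bigl(1-\sum_{i\in A}\lambda_i\Bigr)X_A .
\end{equation}
That is, (\ref{system}) is solvable in $\mathbb{F}$ if and only if the linear form $L_V$ lies in the $\mathbb{F}$-span of the forms $L_i$ ($i\in V$) and $X_E$ ($E\in\mathcal{E}$).

\begin{claim}\label{code}
If (\ref{system}) is solvable in a finite field $\mathbb{F}$, then $\mathcal{N}(\mathcal{B})$ has a $(k,n)$ linear solution over $\mathbb{F}$.
\end{claim}
\begin{IEEEproof}
A link carries $kn$ symbols, which is the size of $n$ messages. On $e_i$ send
\[
L_i,\ X_{\{i,i+1\}},\ \ldots,\ X_{\{i,i+n-1\}},
\]
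and let every other link forward its input. Because of the direct links, it is enough that each $t_D$ obtains $L_D$. The terminal $t_{\{i\}}$ receives $L_i$. For a pair $E=\{i,j\}$, the terminal $t_E$ receives $L_i$, $L_j$ and $X_E$, and uses (\ref{pair}). The terminal $t_V$ receives every $L_i$ and every $X_E$, and uses (\ref{span}).
\end{IEEEproof}

\begin{claim}\label{bound}
Every $(r,l)$ solution of $\mathcal{N}(\mathcal{B})$, linear or not, has $r/l\leq k/n$. If the alphabet is a finite field in which (\ref{system}) is not solvable, then $r/l\leq k/(n+\frac1m)$.
\end{claim}
\begin{IEEEproof}
Let $W_i$ be the content of $e_i$. It is a function of the messages $X_A$ with $i\in A$, and $H(W_i)\leq kl$. Put $U=(X_E)_{E\in\mathcal{E}}$ and $L=(L_i)_{i\in V}$.

\emph{What the bottlenecks determine.} For each terminal $t_D$, the tuple $(W_i)_{i\in D}$ determines $L_D$. Indeed, replace by zero all messages $X_A$ with $A\cap D=\emptyset$. The tuple does not change, it now determines the whole input of $t_D$, and the output of $t_D$ is $L_D$. In particular $W_i$ determines $L_i$. By (\ref{pair}), it follows that $(W_i,W_j)$ determines $X_E$ for every pair $E=\{i,j\}$.

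\emph{The cost of the pairs.} For such a pair, $X_E$ is the only message available to both $u_i$ and $u_j$. So $W_i$ and $W_j$ are conditionally independent given $X_E$, and
\begin{align*}
r&=I(X_E;W_i,W_j)\\
&=H(W_i,W_j)-H(W_i|X_E)-H(W_j|X_E)\\
&\leq I(X_E;W_i)+I(X_E;W_j).
\end{align*}
Summing over all pairs and applying (\ref{super}) to each $W_i$ gives
\begin{equation}\label{cost}
\sum_{i\in V}I(U;W_i)\geq m(n-1)r.
\end{equation}

\emph{The room that is left.} Each $i$ lies in a block, whose message is a summand of $L_i$ and is not part of $U$. Hence $H(L_i|U)=r$. Since $W_i$ determines $L_i$, the chain rule gives
\[
kl\geq H(W_i)=I(U;W_i)+r+H(W_i|L_i,U).
\]
Since $(W_i)_{i\in V}$ determines $L_V$, we also have
\[
\sum_{i\in V}H(W_i|L_i,U)\geq H\bigl((W_i)_{i\in V}|L,U\bigr)\geq H(L_V|L,U).
\]
Summing the first of these two displays over $i$, and using the second together with (\ref{cost}), we obtain
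\begin{equation}\label{main}
mkl\geq mnr+H(L_V|L,U).
\end{equation}
This proves $r/l\leq k/n$.

If the alphabet is a field $\mathbb{F}$ in which (\ref{system}) is not solvable, then $L_V$ is outside the span of the forms $L_i$ and $X_E$. So there are scalars $(x_A)$ at which these forms vanish and $L_V$ equals $1$. For any $z\in\mathbb{F}^r$, adding $x_Az$ to each $X_A$ preserves the distribution of the messages, fixes $(L,U)$ and adds $z$ to $L_V$. Thus $L_V$ is uniform given $(L,U)$, and (\ref{main}) reads $mkl\geq(mn+1)r$.
\end{IEEEproof}

\begin{theorem}\label{thmfinite}
Let $k$ and $n$ be positive integers and let $\{p_1,\ldots,p_w\}$, $w\geq1$, be a set of primes. There is a sum-network of capacity $k/n$ that has a linear solution of rate $k/n$ over a finite field $\mathbb{F}$ if and only if the characteristic of $\mathbb{F}$ is one of $p_1,\ldots,p_w$.
\end{theorem}
\begin{IEEEproof}
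Take $q=p_1\cdots p_w$ and
\[
\mathcal{B}_1=\bigl\{\{i\}:i\in V\bigr\}\cup\{C\}.
\]
These blocks cover $V$ and contain no pair. In (\ref{system}), the singletons force $\lambda_i=1$ for all $i$, and the equation for $C$ becomes $q+1=1$. So (\ref{system}) is solvable exactly when $q=0$ in $\mathbb{F}$, that is, when the characteristic is in the given set. By Claims~\ref{code} and~\ref{bound}, $\mathcal{N}(\mathcal{B}_1)$ has a linear solution of rate $k/n$ over these fields and no others. Its capacity is $k/n$, since this rate is never exceeded and is reached over $\mathbb{F}_{p_1}$.
\end{IEEEproof}

The assumption $w\geq1$ supplies a field over which the capacity is reached. It is implicit in \cite{dasrai}, where it serves the same purpose.

\section{A Sum-network of capacity $k/n$ that reaches its capacity exactly in a given co-finite set of characteristics}\label{cofinite}

Only the blocks inside $C$ have to be changed.

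\begin{theorem}\label{thmcofinite}
Let $k$ and $n$ be positive integers and let $\{p_1,\ldots,p_w\}$, $w\geq0$, be a set of primes. There is a sum-network of capacity $k/n$ that has a linear solution of rate $k/n$ over a finite field $\mathbb{F}$ if and only if the characteristic of $\mathbb{F}$ is none of $p_1,\ldots,p_w$.
\end{theorem}
\begin{IEEEproof}
Take $q=p_1\cdots p_w$, with $q=1$ if $w=0$, and
\[
\mathcal{B}_2=\bigl\{\{i\}:i\in V\setminus C\bigr\}\cup\bigl\{C\setminus\{i\}:i\in C\bigr\}.
\]
These blocks contain no pair. As $|C|=q+1\geq2$, they are nonempty and cover $V$. If $q\neq0$ in $\mathbb{F}$, then (\ref{system}) is solved by $\lambda_i=1/q$ on $C$ and $\lambda_i=1$ elsewhere. If $q=0$ in $\mathbb{F}$, then adding the equations of the $q+1$ blocks $C\setminus\{i\}$ gives $q\sum_{i\in C}\lambda_i=q+1$, which says $0=1$. So (\ref{system}) is solvable exactly when the characteristic is outside the given set. By Claims~\ref{code} and~\ref{bound}, $\mathcal{N}(\mathcal{B}_2)$ has a linear solution of rate $k/n$ over these fields and no others. Its capacity is $k/n$, since this rate is never exceeded and is reached over $\mathbb{F}_p$ for any prime $p$ not dividing $q$.
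\end{IEEEproof}

\section{Conclusion}\label{concl}

The network $\mathcal{N}(\mathcal{B})$ never exceeds the rate $k/n$, and it reaches this rate over a finite field exactly when the system (\ref{system}) is solvable there. Two choices of $\mathcal{B}$ give the two theorems of Das and Rai. In the permitted characteristics, block lengths $(k,n)$ suffice. In the excluded ones, even non-linear codes have rate at most $k/(n+\frac1m)$. The size of this gap is not part of the theorems, and for $n>1$ the networks of \cite{dasrai} come with a larger one. On the other hand, our networks have at most $(q+1)n^2+1$ sources and at most that many terminals, which for large $n$ is at most about half of the numbers in \cite{dasrai}.

\begin{thebibliography}{13}

\bibitem{acly}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

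\bibitem{lyc}
S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, pp.~371--381, 2003.

\bibitem{dfz}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, pp.~2745--2759, 2005.

\bibitem{rama}
A.~Ramamoorthy, ``Communicating the sum of sources over a network,'' in \emph{Proc. IEEE ISIT}, 2008, pp.~1646--1650.

\bibitem{raidey}
B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, pp.~50--63, 2012.

\bibitem{rdk}
B.~K. Rai, B.~K. Dey, and A.~Karandikar, ``Some results on communicating the sum of sources over a network,'' in \emph{Proc. NetCod}, 2009; arXiv:0811.0285.

\bibitem{feasible}
B.~K. Rai and B.~K. Dey, ``Feasible alphabets for communicating the sum of sources over a network,'' in \emph{Proc. IEEE ISIT}, 2009; arXiv:0901.2198.

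\bibitem{raidas}
B.~K. Rai and N.~Das, ``On the capacity of sum-networks,'' in \emph{Proc. 51st Allerton Conf.}, 2013, pp.~1545--1552.

\bibitem{graphs}
A.~Tripathy and A.~Ramamoorthy, ``Sum-networks from undirected graphs: construction and capacity analysis,'' in \emph{Proc. 52nd Allerton Conf.}, 2014, pp.~651--658; arXiv:1612.07773.

\bibitem{alphabets}
A.~Tripathy and A.~Ramamoorthy, ``Capacity of sum-networks for different message alphabets,'' in \emph{Proc. IEEE ISIT}, 2015; arXiv:1504.05618.

\bibitem{incidence}
A.~Tripathy and A.~Ramamoorthy, ``Sum-networks from incidence structures: construction and capacity analysis,'' arXiv:1611.01887, 2016.

\bibitem{dasrai}
N.~Das and B.~K. Rai, ``Sum-networks: dependency on characteristic of the finite field under linear network coding,'' arXiv:1610.08408, 2016.

\bibitem{unicast}
N.~Das and B.~K. Rai, ``On fractional linear network coding solution of multiple-unicast networks,'' arXiv:1610.08004, 2016.

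\end{thebibliography}

\end{document}
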